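# A Two-Level Newton-Based Smoothed Functional Algorithm for Noisy Convex Optimization with Subcubic Dimension Dependence

Claude

*Autonomous unpublished manuscript*

In this article, we bound the number of noisy cost observations needed to minimize a convex function of $N$ parameters over a known convex body. The cost and the observations lie in $[0,1]$, and the observations are conditionally unbiased. No smoothness, strong convexity or bound on a condition number is assumed. The best earlier bound known to us for accuracy $\epsilon$ has leading term $N^3/\epsilon^2$, and comes from a Newton-based smoothed functional (SF) method.

We present an SF algorithm that needs $N^{11/4}/\epsilon^2+N^c$ observations, up to logarithmic factors, where $c$ is a large absolute constant. The dimension exponent of the problem, for small $\epsilon$, is therefore strictly less than three. The algorithm estimates second-order information only at a cost level well above the target accuracy, and estimates gradients at the target level with a smaller spread parameter. It also gives regret $N^{17/12}\sqrt n+N^c$ in $n$ steps of stochastic bandit convex optimization, again up to logarithmic factors, where the earlier leading term was $N^{3/2}\sqrt n$. The bound on observations extends to convex long-run average costs of Markov chains with a known uniform mixing time. We count observations and not arithmetic operations, and our bounds do not meet the known lower bounds.

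Additional Key Words and Phrases: Smoothed functional algorithms, simulation optimization, Gaussian perturbations, Newton-based algorithms, bandit convex optimization, sample complexity

## 1. INTRODUCTION

In simulation optimization, the objective can usually be accessed only through noisy observations of its value. The scheme of Kiefer and Wolfowitz [1952] forms a finite difference in each coordinate. The smoothed functional (SF) scheme of Katkovnik and Kulchitsky [1972] and the simultaneous perturbation scheme of Spall [1992] perturb all $N$ coordinates at once. Since gradient search suffers when the objective is badly scaled, Spall [2000] and Bhatnagar [2007] developed Newton-based versions. The latter article showed that one Gaussian perturbation and one simulation suffice for an estimate of the Hessian. Its analysis is asymptotic, and leaves open how many simulations are needed when nothing is known about the scaling of the objective.

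For convex objectives, this question goes back to Nemirovski and Yudin [1983]. The gradient SF method of Flaxman et al. [2005] finds an $\epsilon$-optimal point of a Lipschitz function on a ball with order $N^2/\epsilon^4$ observations. Agarwal et al. [2011], Belloni et al. [2015] and Bubeck et al. [2017] obtained the optimal dependence $\epsilon^{-2}$ with large powers of $N$. Lattimore and György [2023] reduced the leading term to $N^3/\epsilon^2$, with regret $N^{3/2}\sqrt n$, by a Newton method built on one-simulation Gaussian estimates of the gradient and Hessian. Fokkema et al. [2024] extended this to constrained problems. These are the best general bounds that we know of.

On the other side, Shamir [2013] showed that order $N^2/\epsilon^2$ observations are necessary. Rajaraman [2026] raised this to $N^{5/2}/\epsilon^2$, up to logarithms, using objectives whose curvature is hard to learn. Sharp results are available under higher-order smoothness and strong convexity (Zhang et al. [2026]) and in one dimension (Carpentier et al. [2026]). They do not cover the general problem.

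There is a simple heuristic reason for the exponent three. A Newton method learns the shape of the set on which the cost is within $\epsilon$ of its minimum. This shape has about $N^2$ parameters, and one observation carries about $\epsilon^2/N$ units of information on them. Any method that learns the shape at the target level should therefore need $N^3/\epsilon^2$ observations.

In this article, we show that this cost can be avoided. Our algorithm learns a scaling matrix at the higher level $R\epsilon$, for about $N^3/(R\epsilon)^2$ observations. It then runs about $\sqrt N$ accelerated gradient steps at level $\epsilon$, each costing about $N^2R^2/\epsilon^2$ observations. The choice $R=N^{1/8}$ gives the leading term $N^{11/4}/\epsilon^2$. The choice $R=N^{1/6}$ gives regret with leading term $N^{17/12}\sqrt n$. Both results are for bounded convex costs and bounded unbiased observations. Both carry logarithmic factors and an additive polynomial in $N$, so the improvement is for $\epsilon$ below, or $n$ above, a fixed power of $N$.

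Two difficulties arise. First, even after scaling, the minimizer may lie at distance $N$ in a direction that typical perturbations do not reveal, and gradient noise over such distances is ruinous in a Euclidean analysis. We use the inexpensive high-level observations to build a barrier, so that noise is charged only through the Gaussian width of a level set. Second, we need a scaling in which this width is about $N$ while Gaussian perturbations still fit in the level set. We show that a simple matrix recursion produces one.

Several ingredients come from earlier work. The extension of the objective follows Fokkema et al. [2024]. Obtaining Langevin dynamics from noisy gradients is the idea of Welling and Teh [2011], and the distributions that we sample are those of the proximal sampler of Lee et al. [2021]. Our second stage adapts the gradient sliding method of Lan [2016], and charges gradient errors in the manner of d'Aspremont [2008]. The existence of a scaling with the two properties above is the $MM^*$ estimate of convex geometry; see Pisier [1989] for symmetric bodies and Bizeul and Klartag [2025] for general ones. Lemma A.1 is in the spirit of those proofs. We do not use these existence theorems, since we have to compute the scaling within a fixed budget of observations.

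The article proceeds as follows. Section 2 gives the framework and assumptions. Section 3 describes the algorithms, and Section 4 states the performance bounds. Section 5 concludes. The analysis is in the Appendix.

## 2. FRAMEWORK

Let $C\subset\mathbb R^N$, $N\ge2$, be a known compact convex set with nonempty interior.

*Assumption (A1).* The cost $J:C\to[0,1]$ is convex.

*Assumption (A2).* At step $t$ the algorithm selects $\theta_t\in C$ and observes $Y_t\in[0,1]$. The conditional mean of $Y_t$, given $\theta_t$ and the past, is $J(\theta_t)$.

Let $J_*=\inf_CJ$. The *regret* of a run is $\sum_t(J(\theta_t)-J_*)$. The assumptions are affine invariant. By John's theorem, we may therefore suppose that $C$ contains the unit ball and lies in the ball of radius $N$ about the origin.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The symbols $g,g',\eta$ denote independent $N(0,I)$ vectors. All constants in $O(\cdot)$ are absolute. Given $\epsilon\in(0,1/2]$, set
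$$\Lambda=(N/\epsilon)^{c_0},\qquad \ell=\log\Lambda,\qquad Q=(N\ell)^{100},$$
where $c_0$ is a sufficiently large absolute constant. We may then assume that $\ell$ exceeds any given absolute constant, and that $\Lambda$ exceeds any given power of $Q/\epsilon$.

Gaussian perturbations leave $C$, so we extend the objective. Let $\gamma(x)=\min\{t\ge1:x/t\in(1-\epsilon)C\}$ and $\Gamma(x)=x/\gamma(x)$. Define
$$f(x)=\gamma(x)J(\Gamma(x))+f^0(x),\qquad f^0(x)=\Lambda(\gamma(x)-1)+\Lambda(|x|-N)_+ .$$
The function $f^0$ is known to the algorithm.

LEMMA 2.1. *The function $f$ is convex and $5\Lambda$-Lipschitz. Its minimum $f_*$ is attained and satisfies $f_*\le J_*+\epsilon$. Moreover $f_*\le J\circ\Gamma\le f-f^0$, and*
$$0\le f-f^0-J\circ\Gamma\le (f-f_*)/\Lambda. \tag{1}$$

PROOF. Let $z\in(1-\epsilon)C$ and let $v$ be a subgradient of $J$ at $z$. Since $z/(1-\epsilon)\in C$, we have $v\cdot z\le1/\epsilon$. Hence the jointly convex function $tJ(x/t)+\Lambda(t-1)$ is nondecreasing in $t\ge\gamma(x)$. Its value at $t=\gamma(x)$ is a partial minimum over a convex set, so it is convex in $x$. Thus $f$ is convex. The bound $0\le f(x)\le(\Lambda+1)(1+2|x|)+\Lambda|x|$ then gives the Lipschitz constant.

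We have $f=J$ on $(1-\epsilon)C$ and $f\ge J\circ\Gamma+f^0$ everywhere. So $f_*$ is the minimum of $J$ on $(1-\epsilon)C$, and $J((1-\epsilon)\theta)\le J(\theta)+\epsilon$ gives the bound on $f_*$. Finally, the middle term of (1) equals $(\gamma-1)J\circ\Gamma$, while $f-f_*\ge\Lambda(\gamma-1)$. □

Given an invertible *scaling matrix* $A$, a *temperature* $T>0$ and a *spread parameter* $\beta\in(0,1]$, define
$$\varphi(x)=\frac{f(Ax)-f_*}{T},\qquad V(x)=E\varphi(x+\beta\eta),\qquad u(x)=-\log Ee^{-V(x+g)}. \tag{2}$$
Here $V$ is the usual smoothed functional, and we call $u$ its *envelope*. Let $\nu_x$ be the distribution with density proportional to $\exp(-V(y)-|y-x|^2/2)$, and let $m(x)$ be its mean.

LEMMA 2.2.

(a) *If $y\sim\nu_x$ and $\Phi$ is convex, then $E\Phi(y-m(x))\le E\Phi(g)$.*

(b) *We have $u\ge0$, $\nabla u(x)=x-m(x)$ and $0\preceq\nabla^2u\preceq I$. Consequently $|\nabla u|^2\le2u$ and $u(x')\le2u(x)+|x'-x|^2$.*

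(c) *We have $u(x)=\min_\nu\{\int V\,d\nu+\mathrm{KL}(\nu\,\|\,N(x,I))\}$, and*
$$\int V\,d\nu_x+\tfrac12|m(x)-x|^2\le u(x)\le E\varphi(x+2\beta g)+N\log(1/\beta).$$

PROOF. Part (a) is the theorem of Hargé [2004], valid for every distribution with a log-concave density relative to a Gaussian. Differentiation gives $\nabla u=x-m$ and $\nabla^2u=I-\mathrm{Cov}(\nu_x)$, so (a) yields (b). The identity in (c) is the Gibbs variational formula, whose minimizer is $\nu_x$. The lower bound uses $\mathrm{KL}(\nu_x\|N(x,I))\ge|m(x)-x|^2/2$. The upper bound follows by taking $\nu=N(x,\beta^2I)$. □

Thus one sample $y\sim\nu_x$ gives the unbiased estimate $x-y$ of $\nabla u(x)$, although $J$ need not be smooth.

## 3. THE ALGORITHMS

The overall algorithm has a parameter $R\in[1,N]$. It runs the Scaling Algorithm and then the Descent Algorithm. Both obtain observations only through the Sampler.

### 3.1 The Sampler

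The call $\mathrm{Sample}(A,T,\beta,p,x)$ starts at $p$ and returns an approximate sample from $\nu_x$. It is a one-simulation gradient SF recursion, arranged so that its noise acts as that of a Langevin diffusion. The integers $c_1,c_2$ below are absolute constants fixed in Section A.2.

**The Sampler**

*Step 0 (Initialize).* Set $y=p$, $a=\lceil Q\rceil^{-c_1}$, $b_0=\lceil Q\rceil^{c_2}$ and $t_0=4\lceil\log_2Q\rceil+1$.

*Step 1.* For $i=0,\ldots,t_0-1$, set
$$s=\max(1,2^{-i}Q),\qquad b=\max\Big(b_0,\Big\lceil\frac{a}{s\beta^2T^2}\Big\rceil\Big),\qquad B=\beta T\sqrt{bs/a}\ \ge1,$$
and carry out Step 2 a total of $1/a$ times. Then return $y$.

*Step 2.* For $k=1,\ldots,b$, draw $\eta_k\sim N(0,I)$ and obtain an observation $Y_k$ at $\Gamma(A(y+\beta\eta_k))$. Draw $\chi_k\in\{-1,1\}$ with conditional mean $Y_k/B$. With a fresh $g$, update
$$y\leftarrow y-a\Big(y-x+\frac{E[\eta f^0(A(y+\beta\eta))]}{\beta T}\Big)-\sqrt{as}\,\Big(\frac1{\sqrt b}\sum_{k=1}^b\chi_k\eta_k+g\Big).$$

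The expectation in this update involves only known quantities. Replacing $Y_k$ by a sign makes the second moment of $\chi_k\eta_k$ exactly $I$. One call uses at most
$$t_0/(\beta T)^2+Q^{O(1)} \tag{3}$$
observations.

### 3.2 The Scaling Algorithm

Set $\beta_0=\ell^{-6}$ and $M=\lceil\ell^{22}N\rceil$. Let $P$ be the operator that symmetrizes a matrix and then projects its eigenvalues onto $[0,1]$.

**The Scaling Algorithm**

*Step 0 (Initialize).* Set $A=\sqrt N\,I$, $T=\Lambda$ and $p=0$.

*Step 1.* Set $x_0=p$. For $i=0,\ldots,M-1$, draw $g_i\sim N(0,I)$ and set
$$y_i^\pm=\mathrm{Sample}(A,T,\beta_0,p,x_i\pm g_i),\qquad x_{i+1}=\tfrac12x_i+\tfrac14(y_i^++y_i^-).$$

*Step 2.* Form
$$\hat G=P\Big(\frac1{2M}\sum_i(y_i^+-y_i^-)g_i^T\Big),\qquad D=\frac{I+\hat G}2 .$$
Update $A\leftarrow AD$, $\ p\leftarrow D^{-1}\frac1M\sum_iy_i^+$ and $T\leftarrow0.9\,T$.

*Step 3 (Termination).* If $T\le R\epsilon/N$, output $(A,T,p)$. Otherwise go to Step 1.

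The matrix $I-\hat G$ is a two-sided SF estimate of the averaged Hessian of the envelope. Thus $A$ shrinks in the directions where curvature is found. There are at most $21\ell$ rounds.

### 3.3 The Descent Algorithm

Here $(A,T,p)$ is the output above. Set $j_0=\lceil\sqrt N\rceil$ and $\omega=\ell^8$, and let $\mathcal B$ be the ball of radius $\ell^{11}N$ about $p$.

**The Descent Algorithm**

*Step 0 (Initialize).* Set $\vartheta=1$ and $w=p$.

*Step 1.* Set $z=p$. For $j=j_0+1,\ldots,4j_0$, put $\tau=2/(j+1)$, $q=\lceil\omega/\tau\rceil$ and $\alpha=(2^{1/q}-1)/\tau$, and do the following.

(i) Set $x=(1-\tau)w+\tau z$ and $Z=x-\mathrm{Sample}(A,\vartheta T,\vartheta\beta_0/4,p,x)$.

(ii) Set $z^0=z$. For $t=0,\ldots,q-1$, put $x^t=(z^t+p)/2$ and
$$Z^t=\tfrac\omega2\big(x^t-\mathrm{Sample}(A,T,\beta_0/4,p,x^t)\big),$$
$$z^{t+1}=\arg\min_{v\in\mathcal B}\Big\{(Z+Z^t)\cdot v+\frac\tau2|v-z^0|^2+\frac1{2\alpha}|v-z^t|^2\Big\}.$$

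(iii) Set $\bar z=\alpha\tau\sum_{t=0}^{q-1}(1+\alpha\tau)^tz^{t+1}$. Update $w\leftarrow(1-\tau)w+\tau\bar z$ and $z\leftarrow z^q$.

*Step 2.* If $\vartheta>1/(R\ell^{24})$, halve $\vartheta$ and go to Step 1.

*Step 3 (Termination).* Draw $y=\mathrm{Sample}(A,\vartheta T,\vartheta\beta_0/4,p,w)$ and output $\hat\theta=\Gamma(Ay)$.

We call one pass through Step 1 an *epoch*. It makes $O(\sqrt N)$ expensive calls in (i), at low temperature and small spread. It makes $O(\omega N)$ inexpensive calls in (ii), which supply the barrier.

## 4. PERFORMANCE BOUNDS

In this section, $c$ denotes a sufficiently large absolute constant.

THEOREM 4.1. *Assume (A1)–(A2), and let $\epsilon\in(0,1/2]$ and $R\in[1,N]$. The algorithm of Section 3 uses at most*
$$\ell^c\Big[\Big(\frac{N^3}{R^2}+N^{5/2}R^2\Big)\frac1{\epsilon^2}+N^c\Big]$$
*observations. With probability at least $3/4$, its output satisfies $J(\hat\theta)\le J_*+2\epsilon$ and its regret is at most*
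$$\ell^c\Big[\Big(\frac{N^3}{R}+N^{5/2}R^2\Big)\frac1{\epsilon}+N^c\Big].$$

The choice $R=1$ recovers the earlier leading terms. Optimizing over $R$ gives our two main results.

THEOREM 4.2. *Assume (A1)–(A2), and let $\epsilon,\delta\in(0,1/2]$. There is an algorithm that returns $\hat\theta\in C$ with $J(\hat\theta)\le J_*+\epsilon$, with probability at least $1-\delta$, using at most*
$$n(\epsilon,\delta)=c\log^c\Big(\frac N{\epsilon\delta}\Big)\Big[\frac{N^{11/4}}{\epsilon^2}+N^c\Big]$$
*observations.*

THEOREM 4.3. *Assume (A1)–(A2). For every horizon $n\ge2$, there is an algorithm whose expected regret over $n$ steps is at most*
$$c\log^c(Nn)\,\big[N^{17/12}\sqrt n+N^c\big].$$

Next, consider a Markov process with transition kernel $p(\theta,x,dy)$, stationary distribution $\pi_\theta$ and single-stage cost $h$ with values in $[0,1]$. Its long-run average cost is $J(\theta)=\int h\,d\pi_\theta$.

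COROLLARY 4.4. *Suppose that this $J$ is convex on $C$. Suppose also that, for a known $t_{\rm mix}$, the $t_{\rm mix}$-step kernel is within total variation distance $1/4$ of $\pi_\theta$ for all $\theta\in C$ and all initial states. Then an $\epsilon$-optimal parameter can be found with probability at least $1-2\delta$ from one simulation that is never restarted. Its length is at most $t_{\rm mix}\,n\lceil\log_2(n/\delta)\rceil$, where $n=n(\epsilon,\delta)$.*

## 5. CONCLUSIONS

We showed that noisy minimization of bounded convex functions needs fewer than order $N^3/\epsilon^2$ observations when $\epsilon$ is small, with no assumption on smoothness or conditioning. The gain comes from estimating the scaling matrix and the gradient at different cost levels, with different spread parameters.

The dimension exponent now lies between $5/2$ and $11/4$, and we have not determined it. If the $\sqrt N$ expensive calls of an epoch could be replaced by a polylogarithmic number, the same balance would give $5/2$. The logarithmic powers and the additive polynomial in our bounds are large, and we make no claim of practical efficiency. Our regret bound is for a fixed objective, and does not cover adversarially changing costs.

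## APPENDIX: CONVERGENCE ANALYSIS

We first prove a Gaussian lemma. We then show that the Sampler can be replaced by exact sampling, and analyze the other two algorithms with exact samples. The results of Section 4 are proved last.

### A.1 Gaussian Preliminaries

We use the following facts, in which $\Phi$ is convex.

(F1) If $\|B\|\le b$, then $E\Phi(Bg)\le E\Phi(bg)$. Indeed, $bg$ has the law of $Bg$ plus an independent centered Gaussian vector.

(F2) If $X$ is a smooth Lipschitz map on $\mathbb R^N$ with values in a finite-dimensional space, then $E\Phi(X(g)-EX(g))\le E\Phi(\frac\pi2\nabla X(g)g')$ (Pisier [1986]).

(F3) For symmetric $N\times N$ matrices $B_i$, we have $E\,\mathrm{tr}\exp(\sum_ig_iB_i)\le N\exp(\|\sum_iB_i^2\|/2)$ (Tropp [2012]).

For a compact convex set $K$, let $W(K)=E\sup_{x\in K}g\cdot x$ be its Gaussian width. Considering a segment in $K$ shows that $\mathrm{diam}(K)\le3W(K)$.

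LEMMA A.1. *Let $X:\mathbb R^N\to\mathbb R^N$ be smooth, with symmetric Jacobian satisfying $0\preceq\nabla X\preceq I$. Let $H=E\nabla X(g)$ and $\rho=\ell^{-2}$. Define $X^\rho$ and $r$ by*
$$X^\rho(x)=EX(\rho x+\sqrt{1-\rho^2}\,g')=EX(g)+\rho Hx+r(x).$$
*There is a random variable $\Theta\in[0,1]$, independent of $g'$, with $\Pr(\Theta>7\ell^{-3/2})\le\Lambda^{-3}$, such that for every convex $\Phi$,*
$$E\Phi(X^\rho(g))\le E\Phi(X(g)),\qquad E\Phi(\pm r(g))\le E\Phi(\tfrac\pi2\rho\,\Theta g').$$

PROOF. The first inequality is Jensen's. Let $H^\rho(x)=E\nabla X(\rho x+\sqrt{1-\rho^2}\,g')$ and $\Theta=\|H^\rho(g)-H\|$. We have $Er(g)=0$ and $\nabla r=\rho(H^\rho-H)$. The second inequality thus follows from (F2) and (F1).

Integration by parts gives
$$\partial_iH^\rho(x)=\frac{\rho}{\sqrt{1-\rho^2}}E\big[g_i'\,\nabla X(\rho x+\sqrt{1-\rho^2}\,g')\big].$$
By Bessel's inequality, $\sum_i|\partial_iH^\rho v|^2\le2\rho^2$ for every unit vector $v$. That is, $\|\sum_i(\partial_iH^\rho)^2\|\le2\rho^2$.

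Note that $EH^\rho(g)=H$. Apply (F2) to $H^\rho$ with $\Phi(B)=\mathrm{tr}\cosh(tB)$, and then apply (F3). This gives $E\cosh(t\Theta)\le N\exp(\pi^2t^2\rho^2/4)$. Hence $\Pr(\Theta>s)\le2N\exp(-s^2/(\pi\rho)^2)$. Take $s=7\rho\sqrt\ell$. □

### A.2 Analysis of the Sampler

Call the arguments of the Sampler *admissible* if
$$\|A\|\le\sqrt N,\quad T\ge\Lambda^{-1/2},\quad Q^{-1}\le\beta\le1,\quad V(p)\le Q,\quad |x-p|^2\le Q .$$
In that case $\varphi$ is $\Lambda^2$-Lipschitz.

An observation made while the Sampler is at $y$ has $J(\theta_t)-f_*$ with conditional mean at most $\min(1,TV(y))$, by Lemma 2.1. The *exposure* of a call is the sum of this quantity over its observations.

PROPOSITION A.2. *Given any past, a call with admissible arguments can be coupled with a pair $(y^*,S)$ such that $y^*\sim\nu_x$, $S\ge0$ and*
$$ES\le\frac{t_0(9N+u(x))}{\beta^2T}+Q^{O(1)}. \tag{4}$$
*With probability at least $1-1/Q$, the call returns $y^*$ and its exposure is at most $S$.*

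PROOF. Let $v$ be a unit vector. Split the expectation below at $|v\cdot\eta|=4\sqrt\ell$, and use $\varphi(y+\beta\eta)\le V(y)+\Lambda^2|\eta|$ on the tail. This gives
$$E\big[(1+(v\cdot\eta)^2)\,\varphi(y+\beta\eta)\big]\le17\ell\,(V(y)+1). \tag{5}$$
The SF formulas $\nabla V=E[\eta\varphi]/\beta$ and $\nabla^2V=E[(\eta\eta^T-I)\varphi]/\beta^2$ then bound both $|\nabla V|$ and $\|\nabla^2V\|$ by $17\ell(V+1)/\beta^2$.

Let $U(y)=V(y)+|y-x|^2/2$, with minimizer $y_0$. Then $U(p)\le2Q$, so $|p-y_0|^2\le4Q$. Also $U(y_0)\le u(x)$ by Lemma 2.2(c). Consider the diffusion
$$d\xi_t=-\nabla U(\xi_t)\,dt+\sqrt{2s(t)}\,d\mathsf B_t,\qquad\xi_0=p,$$
where $\mathsf B$ is a Brownian motion and $s(t)=s_i=\max(1,2^{-i}Q)$ on $[i,i+1)$.

*Convergence of the diffusion.* Let $d(t)=E|\xi_t-y_0|^2$. Strong convexity and Itô's formula give
$$d'(t)\le-d(t)-2E[U(\xi_t)-U(y_0)]+2Ns(t).$$
Hence $d(i+1)\le e^{-1}d(i)+2Ns_i$, and by induction $d(i)\le16Ns_i$. Integrating over each unit interval now yields
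$$E\int_0^{t_0}\frac{V(\xi_t)}{s(t)}\,dt\le t_0\,(9N+u(x)). \tag{6}$$

From time $\lceil\log_2Q\rceil$ onward, $s=1$ and $\nu_x$ is invariant. At that time, the squared Wasserstein distance from $\nu_x$ is at most $34N$. For a 1-strongly convex potential this distance contracts at rate one. Moreover, the relative entropy one time unit later is at most a quarter of the squared distance (Bobkov et al. [2001]). Thus the law of $\xi_{t_0}$ is within $Q^{-2}$ of $\nu_x$ in total variation.

*Confinement.* Let $\mathcal L$ be the generator. By convexity, $\mathcal L|y-p|^2\le2U(p)+2QN\le6Q^2$. When $|y-p|\le Q^3$, convexity also gives $|\nabla U|\ge(U-2Q)_+/Q^3$. On this region, therefore,
$$\mathcal LU\le Q^5(U+1)-(U-2Q)_+^2/Q^6\le Q^{16}.$$
By optional stopping, the diffusion leaves the convex set $\mathcal O=\{|y-p|<Q^3,\ U<Q^{20}\}$ before time $t_0\le Q$ with probability at most $8Q^{-3}$. On $\mathcal O$, the first two derivatives of $U$ are bounded by $Q^{O(1)}$.

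*Discretization.* Consider the Euler chain
$$y\leftarrow y-a\nabla U(y)+\sqrt{2as}\,g. \tag{7}$$
Its continuous interpolation has its drift frozen at the last grid time. Up to the exit time from $\mathcal O$, Girsanov's theorem bounds the relative entropy of the diffusion with respect to this interpolation by
$$\frac14E\int|\nabla U(\xi_t)-\nabla U(\xi_{a\lfloor t/a\rfloor})|^2dt\le Q^{O(1)}a .$$
Choose $c_1$ large. The Euler chain and the diffusion can then be coupled so that, except with probability $Q^{-2}$, they agree at all grid times and remain in $\mathcal O$.

*Comparison with Step 2.* Fix $y\in\mathcal O$. By (A2), the vectors $\chi_k\eta_k$ are independent and identically distributed. They have second moment $I$ and mean
$$e=B^{-1}E\big[\eta\,\big(J(\Gamma(A(y+\beta\eta)))-f_*\big)\big].$$
Lemma 2.1 and (5) give $|e|\le TQ^{O(1)}/B\le Q^{O(1)}/\sqrt b$.

For measurable $F$ with values in $[0,1]$, the second and third derivatives of $EF(\cdot+g)$ are bounded by an absolute constant as multilinear forms. Replace the vectors $\chi_k\eta_k$ one at a time by $N(e,I)$ vectors and apply Taylor's formula. It follows that the law of $b^{-1/2}\sum_k\chi_k\eta_k+g$ is within $O(|e|^2+N^{3/2}/\sqrt b)$ of $N(\sqrt b\,e,2I)$ in total variation.

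After this replacement, Step 2 is (7) with $f$ replaced by $f^0+J\circ\Gamma$ in the formula for $\nabla V$, because $\sqrt{asb}/B=a/(\beta T)$. By (1) and (5), the two drifts differ by at most $Q^{O(1)}/\Lambda$. Choose $c_2$, and then $c_0$, large. The total variation errors of all $t_0/a$ steps then add up to at most $Q^{-2}$.

*Exposure.* If the diffusion stays in $\mathcal O$, let
$$S=\frac1{\beta^2T}\sum_{k<t_0/a}\frac{aV(\xi_{ka})}{s(ka)}+\frac{(b_0+1)t_0}a,$$
and otherwise let $S=0$. This bounds the exposure when the couplings succeed. On the event of staying in $\mathcal O$, the Riemann sum exceeds the integral in (6) by at most $Q^{O(1)}\sqrt a$ in expectation. For large $c_1$ this is at most one, and (4) follows. □

In Sections A.3 and A.4 we study the *ideal run*, in which each call returns an exact sample from $\nu_x$.

### A.3 Analysis of the Scaling Algorithm

Given $(A,T,p)$, let $\varphi$ be as in (2), let $x_*$ be a zero of $\varphi$, and let $K=\{\varphi\le N\}$. Put $\kappa=4\beta_0$. We call $(A,T,p)$ *well scaled* if

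(W1) there is a point $\mu$ with $E\varphi(\mu+\kappa g)\le N$;

(W2) $W(K)\le\ell^7N$;

(W3) $E\varphi(p+\beta_0g)\le2\ell^3N$.

The point $\mu$ need not be known. By Jensen's inequality, $\mu\in K$ and $x_*+(p-x_*)/(2\ell^3)\in K$. Together with (W2), this gives
$$|p-x|\le\ell^{11}N\qquad\text{for all }x\in K. \tag{8}$$

LEMMA A.3. *Suppose that a round of the ideal run starts from a well scaled triple. With probability at least $1-10/\ell^2$, the new triple satisfies (W1) and (W3), and its level set $K'$ satisfies*
$$W(K')\le(1+O(\ell^{-3/2}))\,W(K)+4\ell^5N. \tag{9}$$
*Moreover, $\sum_iE\,u(x_i\pm g_i)\le4M\ell N$ for either sign, and $E|x_i-p|^2\le6M\ell N$ for all $i$.*

PROOF. Let $u$ be the envelope with spread $\beta_0$, and let $\bar u(x)=Eu(x+g)$. Let $K_1=(K+\mu)/2\subset K$. For $x\in K_1$, Lemma 2.2(c), convexity and (W1) give $u(x)\le N+N\log(1/\beta_0)$. Since $u\le\bar u\le u+N/2$, we obtain
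$$u(x)+N/2\le\bar u(x)+N/2\le\ell N,\qquad x\in K_1. \tag{10}$$
Fix a point $z\in K_1$.

*The centers.* We have $x_{i+1}=x_i-\frac12\nabla\bar u(x_i)+\frac12\zeta_i$, where the $\zeta_i$ are martingale differences. Their conditional second moments are at most $2N$, by Lemma 2.2(a) and because $m$ is 1-Lipschitz. Put
$$b_i=\nabla\bar u(x_i)\cdot(x_i-z)+\bar u(z).$$
Convexity gives $b_i\ge\bar u(x_i)\ge0$, and so $|\nabla\bar u(x_i)|^2\le2b_i$. Expanding the square and using (10),
$$E|x_{i+1}-z|^2\le E|x_i-z|^2-\tfrac12Eb_i+\ell N.$$
By (8), $|p-z|^2\le MN$. Hence $E|x_i-z|^2\le2M\ell N$ and $\sum_iEb_i\le4M\ell N$. This proves the last two assertions of the lemma.

Let
$$\bar d=\frac1M\sum_i\nabla\bar u(x_i)=\frac2M(x_0-x_M)+\frac1M\sum_i\zeta_i,\qquad p'=\frac1M\sum_iy_i^+ .$$
Then $E|\bar d|^2\le52\ell N/M$. Also $EV(p')\le4\ell N$, by convexity and Lemma 2.2(c).

*The matrix estimate.* Let $G_i=E\nabla m(x_i+g)$, with $x_i$ held fixed, and let $\bar G=M^{-1}\sum_iG_i$. These matrices are symmetric with eigenvalues in $[0,1]$. For a unit vector $v$, the variable $\frac12(v\cdot(y_i^+-y_i^-))(v\cdot g_i)$ has conditional mean $v^TG_iv$, by integration by parts. It is a product of two conditionally centered variables with sub-Gaussian constants $O(1)$, by Lemma 2.2(a) and Gaussian concentration.

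Bernstein's inequality for martingales, with a union bound over a $1/4$-net of the sphere, shows that the symmetrized estimate is within $O(\sqrt{(N+\ell)/M})$ of $\bar G$, except with probability $e^{-\ell}$. Projecting the eigenvalues at most doubles this error. Together with Markov's inequality, this shows that with probability at least $1-10/\ell^2$,
$$\frac1M\sum_ib_i\le\ell^3N,\quad V(p')\le\ell^3N,\quad|\bar d|\le\ell^{-9},\quad\|\hat G-\bar G\|\le\ell^{-9}. \tag{11}$$

Fix an outcome satisfying (11). The remaining expectations are over fresh Gaussian vectors. The new function is $\varphi'(x)=\varphi(Dx)/0.9$, and $\|D\|\le1$. So (W3) follows from $E\varphi(p'+\beta_0Dg)\le V(p')$.

Apply Lemma A.1 to $X_i(g)=\nabla u(x_i+g)$. It gives
$$X_i^\rho(g)=\nabla\bar u(x_i)+\rho(I-G_i)g+r_i(g). \tag{12}$$

*The width.* Let $\sigma(v)=\sup_{x\in K_1}v\cdot(x-z)$. This function is nonnegative and sublinear. Further, $E\sigma(g)=W(K_1)=W(K)/2$ and $\sigma(v)\le3W(K_1)|v|$.

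For $x\in K_1$, convexity and (10) give $X_i(g)\cdot(x-x_i-g)\le u(x)\le\ell N$. Therefore
$$E\sigma(X_i(g))\le\ell N+\nabla\bar u(x_i)\cdot(x_i-z)+E[X_i(g)\cdot g]\le\ell N+b_i+N.$$
Lemma A.1 gives the same bound for $X_i^\rho$, and also gives $E\sigma(-r_i(g))\le O(\rho\ell^{-3/2})W(K_1)$. Average (12) over $i$, and use sublinearity and (11). We get
$$\rho\,E\sigma((I-\bar G)g)\le2\ell^3N+\big(3\ell^{-9}+O(\rho\ell^{-3/2})\big)W(K_1).$$
By (F1) and (11), it follows that
$$E\sigma((I-\hat G)g)\le2\ell^5N+O(\ell^{-3/2})W(K_1).$$
Now $K'\subset D^{-1}K$ and $D^{-1}=I+(I-\hat G)(I+\hat G)^{-1}$. Another use of (F1) gives
$$W(K')\le2E\sigma(D^{-1}g)\le W(K)+2E\sigma((I-\hat G)g),$$
which proves (9).

*Property (W1).* We have $m(x_i+g)=x_i+g-X_i(g)$. By (12), the smoothed version of this map is $m_i+\rho G_ig-r_i(g)$, where $m_i$ is its mean. By Jensen's inequality and Lemma 2.2(c),
$$E\varphi(m_i+\rho G_ig-r_i(g))\le E\varphi(m(x_i+g))\le\bar u(x_i)\le b_i .$$
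Let $\bar m$ and $\bar r$ be the averages of the $m_i$ and $r_i$. Put $\lambda=\kappa/(2\rho)=2\ell^{-4}$, and define
$$\begin{aligned}
v_1&=\mu+\kappa g, & v_2&=\bar m+\rho\bar Gg-\bar r(g),\\
v_3&=\mu+8\lambda\bar r(g), & v_4&=\mu+4\kappa(\hat G-\bar G)g .
\end{aligned}$$
Then $E\varphi(v_1)\le N$ and $E\varphi(v_2)\le\ell^3N$. Also $E\varphi(v_4)\le N$, by (F1) and (11).

For $v_3$, Lemma A.1 gives $E\varphi(\mu+8\lambda r_i(g))\le E\varphi(\mu+2\pi\kappa\Theta g')$. Conditionally on a value $\Theta\le1/(2\pi)$, this is at most $N$. The other values have probability at most $\Lambda^{-3}$, and $\varphi$ is $\Lambda^2$-Lipschitz. Thus $E\varphi(v_3)\le1.1N$.

In the convex combination
$$\tfrac12v_1+\lambda v_2+\tfrac18v_3+\tfrac18v_4+(\tfrac14-\lambda)x_*,$$
the terms in $\bar r$ and $\bar G$ cancel. It equals $\mu'+\kappa Dg$ for a fixed point $\mu'$. Hence
$$E\varphi(\mu'+\kappa Dg)\le\Big(\frac12+\frac2\ell+\frac{1.1}8+\frac18\Big)N\le0.9N .$$
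This is (W1) for $\varphi'$, with the point $D^{-1}\mu'$. □

COROLLARY A.4. *With probability at least $1-210/\ell$, all the triples in the ideal run of the Scaling Algorithm are well scaled.*

PROOF. Initially, (W1) and (W3) hold with $\mu=p=0$, since $f$ is $5\Lambda$-Lipschitz. Since $f(x)-f_*\ge\Lambda(|x|-N)_+$, the initial set $K$ lies in the ball of radius $2\sqrt N$. Thus $W(K)\le2N$. Over at most $21\ell$ rounds, (9) keeps the width below $2(2+84\ell^6)N\le\ell^7N$. □

### A.4 Analysis of the Descent Algorithm

Fix a well scaled triple. Let $u_\vartheta$ be the envelope with temperature $\vartheta T$ and spread $\vartheta\beta_0/4$, and define the barrier
$$\psi(z)=u_1((z+p)/2).$$
Then $\psi$ is nonnegative and convex, with $\nabla^2\psi\preceq I/4$. In the ideal run, $Z$ is an unbiased estimate of $\nabla u_\vartheta(x)$. Likewise $Z^t$ is an unbiased estimate of $\omega\nabla\psi(z^t)$, with mean squared error at most $\omega^2N/4$.

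In the epoch with parameter $\vartheta$, we compare with the point $x^\circ=(1-\vartheta)x_*+\vartheta\mu$. It lies in $K$, and $K\subset\mathcal B$ by (8). Lemma 2.2(c), convexity, (W1) and (W3) give
$$u_\vartheta(x^\circ)\le\ell N,\qquad\psi(x^\circ)\le2\ell^3N,\qquad\psi(p)=u_1(p)\le3\ell^3N. \tag{13}$$

The next lemma bounds the effect of gradient noise by a term of order $N$, up to logarithms. The radius of $\mathcal B$ alone would give $N^{3/2}$.

LEMMA A.5. *Let $\xi=y-m(x)$ be the error of an exact sample from any of the distributions $\nu_x$. Then*
$$E\sup_{z\in\mathcal B}\big[\xi\cdot(z-x^\circ)-\tfrac\omega2\psi(z)\big]\le\omega N.$$

PROOF. The supremum is convex in $\xi$, so by Lemma 2.2(a) we may take $\xi=g$. Write
$$g\cdot(z-x^\circ)=g\cdot(z+p-2x_*)+g\cdot(2x_*-p-x^\circ).$$
The last term does not depend on $z$ and has mean zero.

By Lemma 2.2(c), for each $z$ there is a $y$ with $\psi(z)\ge\varphi(y)+\frac12|y-(z+p)/2|^2$. Let $\sigma_K(g)=\sup_{x\in K}g\cdot(x-x_*)$. Convexity of $\varphi$ gives $g\cdot(y-x_*)\le\sigma_K(g)(1+\varphi(y)/N)$. On the event $\sigma_K(g)\le\omega N/4$, therefore,
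$$g\cdot(z+p-2x_*)-\tfrac\omega2\psi(z)\le\frac{4|g|^2}\omega+\frac{\omega N}2 .$$
By (W2), $\sigma_K$ has mean at most $\ell^7N$ and Lipschitz constant at most $3\ell^7N$. So this event fails with probability at most $1/\Lambda$. When it fails, the left side is at most $3\ell^{11}N|g|$, which contributes at most $N$ to the expectation. □

PROPOSITION A.6. *In the ideal run from a well scaled triple, the following hold in every epoch.*

(a) *At the end of the epoch, $Eu_\vartheta(w)\le\ell^{23}N/2$.*

(b) *At each call in (i), $Eu_\vartheta(x)\le5\ell^{23}N$.*

(c) *The sum of $E\psi(z^t)$ over all calls in (ii) is $O(\ell^{23}N^2)$.*

PROOF. Consider step $j$ of an epoch. We have $\alpha\le1/(q\tau)\le1/\omega$ and $(1+\alpha\tau)^q=2$. The weights defining $\bar z$ sum to one, and each is at least $1/(2q)$.

*The inner loop.* The objective that defines $z^{t+1}$ is $(\tau+1/\alpha)$-strongly convex. Comparing its minimizer with $x^\circ$, and writing $\Delta=z^{t+1}-z^t$, we get
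$$\begin{aligned}
&(Z+Z^t)\cdot(z^{t+1}-x^\circ)+\tfrac\tau2|z^{t+1}-z^0|^2+\tfrac1{2\alpha}|\Delta|^2\\
&\qquad\le\tfrac\tau2|z^0-x^\circ|^2+\tfrac1{2\alpha}\big(|z^t-x^\circ|^2-(1+\alpha\tau)|z^{t+1}-x^\circ|^2\big).
\end{aligned}$$
Let $\zeta=Z^t-\omega\nabla\psi(z^t)$. By convexity and smoothness of $\psi$, and since $\zeta\cdot\Delta\ge-|\zeta|^2/\omega-\omega|\Delta|^2/4$,
$$Z^t\cdot(z^{t+1}-x^\circ)\ge\omega\psi(z^{t+1})-\omega\psi(x^\circ)+\zeta\cdot(z^t-x^\circ)-\frac{|\zeta|^2}\omega-\frac{3\omega}8|\Delta|^2 .$$
The term $\zeta\cdot(z^t-x^\circ)$ has mean zero, and $3\omega/8\le1/(2\alpha)$.

Combine the two inequalities, take expectations, and sum with the weights $\alpha\tau(1+\alpha\tau)^t$. The distance terms telescope. Let $\bar\psi_j$ be the corresponding weighted average of the values $\psi(z^{t+1})$, so that $\bar\psi_j\ge\psi(\bar z)$. Let $d_j=E|z-x^\circ|^2$ at the end of step $j$. We obtain
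$$E\big[Z\cdot(\bar z-x^\circ)+\omega\bar\psi_j+\tfrac\tau2|\bar z-z^0|^2\big]\le\omega\psi(x^\circ)+\tfrac{\omega N}4+\tau(d_{j-1}-d_j). \tag{14}$$

*The outer step.* Let $w_j$ be the value of $w$ after step $j$. Since $w_j-x=\tau(\bar z-z^0)$, smoothness and convexity of $u_\vartheta$ give
$$u_\vartheta(w_j)\le(1-\tau)u_\vartheta(w_{j-1})+\tau\big[u_\vartheta(x^\circ)+\nabla u_\vartheta(x)\cdot(\bar z-x^\circ)+\tfrac\tau2|\bar z-z^0|^2\big].$$
Here $\nabla u_\vartheta(x)=Z+\xi$, with $\xi$ as in Lemma A.5. That lemma gives
$$E[\xi\cdot(\bar z-x^\circ)]\le\omega N+\tfrac\omega2E\bar\psi_j,$$
although $\bar z$ depends on $\xi$. Put $e_j=Eu_\vartheta(w_j)$. Using (13) and (14),
$$e_j+\tfrac{\tau\omega}2E\bar\psi_j\le(1-\tau)e_{j-1}+3\tau\ell^{11}N+\tau^2(d_{j-1}-d_j).$$
Multiply by $(j+1)^2$, and note that $(j+1)^2(1-\tau)\le j^2$ and $d_{j_0}\le\ell^{22}Nj_0^2$. Summing gives, for $j_0\le j\le4j_0$,
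$$(j+1)^2e_j+\omega\sum_{i=j_0+1}^j(i+1)E\bar\psi_i\le(j_0+1)^2e_{j_0}+5j_0^2\ell^{22}N. \tag{15}$$

*Induction over epochs.* We claim that $e_{j_0}\le\ell^{23}N$ at the start of each epoch. For the first epoch this follows from (13). Given the claim, (15) and $j_0\ge2$ yield $e_{4j_0}\le e_{j_0}/9+\ell^{22}N$, which proves (a). Halving $\vartheta$ halves the temperature and reduces the spread, so it at most doubles $V$. The variational formula in Lemma 2.2(c) then gives $u_{\vartheta/2}\le2u_\vartheta$. Thus the claim holds for the next epoch.

By (15), $e_j\le2\ell^{23}N$ throughout. Since $w,z\in\mathcal B$, we have $|x-w_{j-1}|^2=\tau^2|z^0-w_{j-1}|^2\le16\ell^{22}N$. So (b) follows from Lemma 2.2(b). Finally,
$$\sum_{t=1}^q\psi(z^t)\le2q\bar\psi_j\le2\omega(j+1)\bar\psi_j,$$
and $z^0$ is either $p$ or the last point of the preceding inner loop. Hence (c) follows from (15) and (13). □

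### A.5 Proofs of the Results of Section 4

PROOF OF THEOREM 4.1. The temperatures in the Scaling Algorithm are at least $0.9R\epsilon/N$, and the Descent Algorithm has at most $\ell$ epochs. Thus there are $\ell^{O(1)}N$ calls with spread at least $\beta_0/4$ and temperature at least $0.9R\epsilon/N$. The remaining $O(\ell\sqrt N)$ calls have spread at least $\ell^{-O(1)}/R$ and temperature at least $\ell^{-O(1)}\epsilon/N$. By (3), the number of observations is at most
$$\ell^{O(1)}\Big[N\cdot\frac{N^2}{R^2\epsilon^2}+\sqrt N\cdot\frac{N^2R^2}{\epsilon^2}\Big]+Q^{O(1)},$$
as claimed.

Consider the ideal run. With probability $1-O(1/\ell)$, all triples are well scaled and all calls are admissible. Indeed, the condition on $V(p)$ follows from (W3). The condition on $|x-p|$ follows from Lemma A.3 and Markov's inequality in the Scaling Algorithm, and from $x,x^t\in\mathcal B$ in the Descent Algorithm. There are at most $\ell^{25}N$ calls. So by Proposition A.2, the actual and ideal runs can be coupled to agree with probability $1-O(1/\ell)$.

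Given a well scaled final triple, Lemma 2.2(c) and Proposition A.6(a) show that the last ideal sample satisfies
$$Ef(Ay)-f_*\le\vartheta T\,Eu_\vartheta(w)\le\epsilon/\ell .$$
Markov's inequality and Lemma 2.1 give $J(\hat\theta)\le J_*+2\epsilon$ with probability $1-O(1/\ell)$.

For the regret, attach the variable $S$ of Proposition A.2 to each ideal call. Set it to zero if the call is not admissible or if some triple so far has failed to be well scaled. Lemma A.3 and Proposition A.6 bound the expected values of the envelope in (4). On average over the calls of each round or epoch, these are at most $\ell^{O(1)}N$. The sum of the variables $S$ therefore has expectation at most
$$S_0=\ell^{O(1)}\Big[N\cdot\frac{N^2}{R\epsilon}+\sqrt N\cdot\frac{N^2R^2}{\epsilon}\Big]+Q^{O(1)}.$$
Hence the total exposure of the actual run is at most $\ell S_0$ with probability $1-O(1/\ell)$.

The terms $J(\theta_t)-f_*$ are nonnegative, and the exposure bounds the sum of their conditional means. Stop the run just before its exposure would exceed $\ell S_0$, and apply Markov's inequality. This gives $\sum_t(J(\theta_t)-f_*)\le\ell^2S_0$ with probability $1-O(1/\ell)$. Replacing $f_*$ by $J_*$ adds at most $\epsilon$ per observation, which is within the stated bound. For large $c_0$, the failure probabilities add up to less than $1/4$. □

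PROOF OF THEOREM 4.2. Run the algorithm $\lceil\log(2/\delta)\rceil$ times, with $R=N^{1/8}$ and accuracy parameter $\epsilon/4$. The guarantee of Theorem 4.1 holds conditionally on earlier runs. So some output is $\epsilon/2$-optimal with probability at least $1-\delta/2$.

Average $O(\epsilon^{-2}\log(2/\delta))$ observations at each output, and return the output with the smallest average. By Azuma's inequality, all the averages are accurate to $\epsilon/4$ with probability at least $1-\delta/2$. □

PROOF OF THEOREM 4.3. Let $R=N^{1/6}$, $\lambda=\log(Nn)$ and $\epsilon_i=2^{-i}$. Let $k$ be the largest index with $\epsilon_k\ge N^{17/12}/\sqrt n$. If there is no such $k\ge1$, the trivial bound $n$ suffices.

Phase $i=1,\ldots,k$ consists of $\lceil2\lambda\rceil$ *trials*. A trial is a run with accuracy parameter $\epsilon_i$, followed by $O(\lambda/\epsilon_i^2)$ observations at its output. Let $n_i$ bound the length of a trial. By Theorem 4.1, there is a known number
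$$r_i=O\big(\lambda^{O(1)}(N^{17/6}/\epsilon_i+N^{O(1)})\big)$$
with the following properties. First, $\epsilon_in_i+\lambda/\epsilon_i\le r_i$. Second, with conditional probability at least $3/4$, a trial has a $2\epsilon_i$-optimal output and regret at most $r_i$. Call such a trial *successful*.

We maintain estimates $v_i$ with $|v_i-J_*|\le3\epsilon_i$, starting from $v_0=1/2$. By Azuma's inequality, except with probability $O(1/n)$, all final averages in phase $i$ are accurate to $\epsilon_i$, and all partial sums of $Y_t-J(\theta_t)$ within its trials are $O(\sqrt{n_i\lambda})=O(r_i)$. On this event, the running sum of $Y_t-v_{i-1}$ in a trial differs from the trial's regret by at most $c'r_i$, for an absolute constant $c'$.

Abandon a trial as soon as this running sum exceeds $(c'+1)r_i$. Then every trial has regret $O(r_i)$, and no successful trial is abandoned. Except with probability $O(1/n)$, every phase contains a successful trial. Let $v_i$ be the smallest final average among the completed trials of phase $i$. Then $|v_i-J_*|\le3\epsilon_i$, and the corresponding point is $4\epsilon_i$-optimal.

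After phase $k$, use that point for all remaining steps. If a phase has no completed trial, use any point. Stop whenever the horizon is reached. The expected regret is $O(\lambda\sum_ir_i+n\epsilon_k+1)$, which is the stated bound. □

PROOF OF COROLLARY 4.4. To produce one observation at $\theta$, hold the parameter at $\theta$ for $t_{\rm mix}\lceil\log_2(n/\delta)\rceil$ transitions. Then draw a Bernoulli variable whose mean is the cost of the current state. Given the past, this observation is within $\delta/n$ of a Bernoulli variable with mean $J(\theta)$ in total variation. The whole run is thus within $\delta$ of one that satisfies (A2), and Theorem 4.2 applies. □
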